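# The Optimal Accuracy of Data-embedded Solutions to Probable Event Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how reliably a Probable Event Constrained Optimization (PECO) problem, which requires feasibility for every scenario of probability at least $\alpha$, can be solved from $D$ independent data points. Li bounded the probability of recovering the optimal solution, assuming that the relevant probable data points have been identified correctly. We remove this assumption. A count threshold yields a finite-sample bound for every distribution and for convex or nonconvex problems. For $\alpha\le1/4$ and $D\le\alpha^{-2}$, no method improves its worst-case failure probability by more than a universal factor. We also find the asymptotically exact sample complexity, both for discrete scenarios and for Hölder densities. In the latter case, a convex PECO problem with a fixed number of variables needs one quarter of the data required to estimate its uncertainty set.

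## 1. Introduction

### 1.1. Background and motivation

Operators of engineering systems often want a decision that withstands every likely outcome of an uncertain vector $\xi\in\Xi\subseteq\mathbb R^u$. Li [1] modeled this requirement as

$$\textbf{PECO:}\qquad \min_{x\in X}f(x)\quad\text{s.t.}\quad g(x,y)\le0\quad\forall y\in\Xi_\alpha=\{y:p(y)\ge\alpha\}.\tag{1.1}$$

Here $p(y)=\mathbb P[\xi=y]$, except in Section 4, where $p$ is a density. The distribution is unknown, and a multiset $\mathcal D$ of $D$ i.i.d. data points is available.

The method of [1] extracts the multiset $\mathcal D_\alpha$ of the $D_\alpha$ probable data points and embeds $z$ of them, chosen at random, as constraints. Suppose that at most $B$ boundary-forming points fix the optimal solution. The main theorem of [1] (Theorem 3.7) states that this solution is recovered with probability at least

$$1+\sum_{k=1}^{B}(-1)^k\binom Bk\binom{D_\alpha-k\alpha D}{z}\Big/\binom{D_\alpha}{z}.\tag{1.2}$$

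This bound accounts only for the subsampling step. Its Assumption 1 requires $\mathcal D_\alpha$ to contain all the boundary-forming points, and $\mathcal D_\alpha$ must also contain no improbable point. Neither condition can be checked when $p$ is unknown. Our goal is a guarantee for the whole procedure, from raw data to decision, with a matching lower bound.

### 1.2. The proposed method

Throughout, $X\subset\mathbb R^n$ is nonempty and compact, and $f$ and the vector-valued function $g$ are continuous. A point $x$ *satisfies* $S\subseteq\Xi$ if $g(x,y)\le0$ for all $y\in S$, and *violates* $S$ otherwise.

We order $X$ by the value of $f$, break ties lexicographically, and write $\preceq$ for this order. We adjoin a greatest element $\infty$, which satisfies every set and represents a report of infeasibility. Let $x(S)$ be the least element that satisfies $S$. It exists by compactness, and

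$$S\subseteq S'\quad\Longrightarrow\quad x(S)\preceq x(S').\tag{1.3}$$

The solution of (1.1) is $x_{\rm P}=x(\Xi_\alpha)$. For a family of sets, $x(\cdot)$ refers to their union.

**Definition 1.1 (on key terminologies).** Let $0<\beta<\alpha$ and $\Xi_{>\beta}=\{y:p(y)>\beta\}$.

- **Determining set** of $S$: a subset $T\subseteq S$ with $x(T)=x(S)$.
- **Dimension:** the problem $(X,f,g)$ has dimension at most $B$ if every finite family of subsets of $\Xi$ has a subfamily of at most $B$ members with the same solution.
- **$\beta$-solution:** an element $x$ that satisfies $\Xi_\alpha$ and has $x\preceq x(\Xi_{>\beta})$.
- **Margin:** $x_{\rm P}$ has margin $\beta$ if it satisfies $\Xi_{>\beta}$.

The method embeds one copy of each value that occurs at least $t$ times:

$$\hat x_t=x(S_t),\qquad S_t=\{y:\ y\text{ occurs at least }t\text{ times in }\mathcal D\}.\tag{1.4}$$

The frequency rule of [1, Subsection 3.3] corresponds to $t=\lceil\alpha D\rceil$. We tune $t$ to the size of a determining set instead.

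### 1.3. Related work

Li [2] extended the approach of [1] to nonconvex problems through solution-determining data sets, from which our term is adapted. The embedded points are again drawn from the true probable scenarios, and the sizes of these sets must be estimated.

The scenario approach [3, 4] embeds every data point and bounds the total probability of violation. Wait-and-judge bounds [5] use the observed size $k$ of a determining set. Calafiore [6] recently obtained the sharp bound of this kind, which has $k+1$ in place of $k$. Part 3 of Theorem 3.1 is its counterpart for PECO. Since improbable points are also embedded, the scenario approach does not in general recover $x_{\rm P}$.

Alternatively, one can first estimate $\Xi_\alpha$. For discrete distributions, sequential bounds that match up to logarithmic factors are given in [7], and the order of the sample complexity of estimating the largest probability is found in [8]. For selection among independent observations, sharp results appear in [9, 10]. The use of unbalanced thresholds and the shape $(1+\sqrt\gamma)^2$ of the constant in Theorem 4.2 are familiar from that literature.

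For densities, optimal rates for level sets are given in [11], and exact sup-norm constants are known for estimation [12, 13] and testing [14]. We borrow the optimal-recovery kernel and the bump alternatives from [12–14]. Lemma 4.1 extends the sampling lemma of Clarkson [15] and Gärtner and Welzl [16] to locally dependent selection.

### 1.4. Contributions

First, Theorem 3.1 replaces (1.2) with a bound that needs neither Assumption 1 nor knowledge of the probable points. It includes a certificate for nonconvex problems that needs no prior estimate of $B$.

Second, Theorem 3.2 gives a matching lower bound for all methods at the same sample size. Corollary 3.3 derives the sample complexity with its exact leading constant.

Third, Theorem 4.2 gives the exact sample complexity for continuous uncertainty. In both settings, a problem of fixed dimension needs asymptotically less data, at a fixed confidence level, than any estimator of the uncertainty set.

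## 2. The Probable Event Constraint under an Unknown Distribution

### 2.1. Illustrative examples

Let $\alpha<1$ and $n\alpha\le1$, and consider

$$\min_{x\in[0,1]^n}\sum_ix_i\quad\text{s.t.}\quad x\ge y,\qquad p(e_1)=\dots=p(e_n)=\alpha,\quad p(0)=1-n\alpha.\tag{2.1}$$

All $n$ unit vectors are needed to determine $x_{\rm P}$. Multinomial counts are negatively associated (see Appendix B.2), so the frequency rule keeps all of them with probability at most

$$\mathbb P[\mathrm{Bin}(D,\alpha)\ge\alpha D]^n\longrightarrow2^{-n}\qquad(D\to\infty).$$

Thus, when $\mathcal D_\alpha$ is computed from frequencies, Assumption 1 can fail with high probability however large $D$ is.

Next, minimize $x$ subject to $x\ge y$ when $p$ is a normal density. The solution is the right endpoint of $\Xi_\alpha$, and almost surely no data point equals it. Embedding data points cannot give exact recovery here, so Section 4 works with $\beta$-solutions.

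### 2.2. Dimension and margin

**Proposition 2.1 (on dimension and margin).**

1. *If $X$, $f$ and the components of $g(\cdot,y)$ are convex, the dimension is at most $n+1$. It is at most $n$ if, in addition, some point of $X$ satisfies $\Xi$.*
2. *If $p(y)=\mathbb P[\xi=y]$, then $|\Xi_\alpha|\le1/\alpha$, and $x_{\rm P}$ has margin $\beta$ for some $\beta\in(0,\alpha)$.*
3. *If $x_{\rm P}$ has margin $\beta$, then $x(\Xi_{>\beta})=x_{\rm P}$, and $x_{\rm P}$ is the only $\beta$-solution.*

Part 1 is the usual consequence of Helly's theorem (cf. [3]), and the proof is in Appendix A. By part 2, the numbers $B$ and $\beta$ in Theorem 3.1(1) below measure the difficulty of an instance without excluding any.

## 3. The Proposed Solution Paradigm for PECO: Count Thresholding

### 3.1. The accuracy of approximating PECO with (1.4)

Put

$$a_t=\mathbb P[\mathrm{Bin}(D,\alpha)<t],\qquad b_t=\mathbb P[\mathrm{Bin}(D,\beta)\ge t].$$

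For $k\le1/\alpha$, let $\varrho_k(t)$ be the probability that each of $k$ disjoint events of probability $\alpha$ occurs at least $t$ times in $D$ independent trials. For $k>1/\alpha$, set $\varrho_k=\varrho_{\lfloor1/\alpha\rfloor}$. Then $\varrho_k(t)$ is nonincreasing in $k$, and $\varrho_k(t)\ge1-ka_t$.

**Theorem 3.1 (on the accuracy of count thresholding).** *Let $\xi$ have any distribution, and let $0<\beta<\alpha\le1$ and $1\le t\le D$.*

1. *If $\Xi_\alpha$ has a determining set of size at most $B$ and $x_{\rm P}$ has margin $\beta$, then*
$$\mathbb P[\hat x_t=x_{\rm P}]\ \ge\ \varrho_B(t)-\frac{b_t}\beta\ \ge\ 1-Ba_t-\frac{b_t}\beta.\tag{3.1}$$
2. *If the problem has dimension at most $B$, then $\mathbb P[\hat x_t\text{ violates }\Xi_\alpha]\le1-\varrho_B(t)$.*
3. *For every problem and every fixed $k\ge0$,*
$$\mathbb P[\hat x_t\text{ violates }\Xi_\alpha\text{ and }S_t\text{ has a determining set of size}\le k]\le1-\varrho_{k+1}(t).$$

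*Linear programs attain equality in parts 2 and 3. In these two parts, "violates $\Xi_\alpha$" may be replaced by "is not a $\beta$-solution" if $b_t/\beta$ is added to the right-hand side.*

The proof is in Appendix B.1.

### 3.2. The best accuracy attainable by any method

A *method* is any measurable, possibly randomized, function of the data. It may depend on the problem and on $\alpha,\beta,B$. Define

$$R(D)=\sup_{\text{problems}}\ \inf_{\text{methods }\hat x}\ \sup_{\text{distributions}}\ \mathbb P[\hat x\ne x_{\rm P}],$$

where the distributions range over those that meet the hypotheses of Theorem 3.1(1). Also define

$$U(D)=\min\Big\{1,\ \min_{1\le t\le D}\big(Ba_t+b_t/\beta\big)\Big\}.$$

**Theorem 3.2 (on the optimality of (3.1)).** *For all $0<\beta<\alpha\le1/4$, $1\le B\le1/\alpha$ and $D\ge1$,*

$$\frac{e^{-2D(\alpha-\beta)^2}}{400}\,U(D)\ \le\ R(D)\ \le\ U(D).$$

*The lower bound already holds for a linear program with at most $B$ variables.*

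The proof is in Appendix B.2. The bounds differ by a universal factor whenever $D(\alpha-\beta)^2\le1$.

To state the sample complexity, put $I(\tau,\mu)=\tau\ln(\tau/\mu)-\tau+\mu$. For $r\in(0,1)$ and $\gamma\in[0,1]$, let $\tau$ be the unique solution in $(r,1]$ of

$$I(\tau,1)=\gamma I(\tau,r),$$

and put $C(r,\gamma)=1/I(\tau,r)$.

**Corollary 3.3 (on the exact sample complexity).** *Let $\alpha\to0$ with $\beta=r\alpha$ and $r$ fixed. Let $1\le B\le1/\alpha$ and $0<\delta\le1/500$ vary so that $\ln(B/\delta)/\ln(1/(\alpha\delta))\to\gamma$. Then*

$$\min\{D:R(D)\le\delta\}\ \sim\ \frac{C(r,\gamma)}{\alpha}\ln\frac1{\alpha\delta},$$

*and (1.4) attains this sample size asymptotically.*

The proof is in Appendix B.3.

### 3.3. Discussions

**Relation to (1.2).** The covering inequality (B.1) behind Theorem 3.1 also holds for sampling without replacement. Apply it to $z$ draws from $\mathcal D_\alpha$, with $t=1$ and at least $\alpha D$ copies of each scenario, where $\alpha D$ is an integer. In the setting of [1] no improbable point is present, so the term $b_t/\beta$ is not needed. By inclusion–exclusion, $\varrho_B(1)$ then becomes (1.2).

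**Relation to the scenario approach.** For $t=1$, the bound in Theorem 3.1(3) is at most $(k+1)e^{-\alpha D}$. Hence $\alpha^{-1}\ln((k+1)/\delta)$ data points suffice for this feasibility certificate. Deriving it from the total violation probability, as bounded in [4, 6], takes a sample of order at least $k/\alpha$.

**Relation to set estimation.** A procedure that returns a set between $\Xi_\alpha$ and $\Xi_{>\beta}$ solves all problems at once, including those with $B=\lfloor1/\alpha\rfloor$. It therefore needs the constant $C(r,1)$. For fixed $B$ and $\delta$, method (1.4) needs only $C(r,0)$. For example, $C(1/2,0)\approx5.18$, whereas $C(1/2,1)\approx23.2$.

## 4. The Proposed Solution Paradigm for PECO: Continuous Uncertainty

### 4.1. A sampling lemma for overlapping vicinities

For continuous $\xi$, a scenario is judged by the data in its vicinity. Vicinities overlap, so the conditioning argument behind Theorem 3.1 is no longer available. The next lemma replaces it. An event is *increasing* if it is preserved when data points are added.

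**Lemma 4.1 (on locally dependent selection).** *Let $\Pi$ be a Poisson process on $\mathbb R^u$, and let $\mathcal Q$ be a countable family of subsets of $\Xi$. Suppose that each $Q\in\mathcal Q$ is selected on an increasing event that depends only on the restriction of $\Pi$ to a Borel set $V_Q$. Suppose also that each $V_Q$ meets at most $\Lambda$ of the sets $V_{Q'}$, counting itself, and that the selected family $\mathcal S$ is almost surely finite.*

*Let $\mathcal Q^*\subseteq\mathcal Q$ consist of sets selected with probability at least $1-\eta>0$. If the problem has dimension at most $B$, then*

$$\mathbb E\,\big|\{Q\in\mathcal Q^*:x(\mathcal S)\text{ violates }Q\}\big|\le\frac{B\Lambda\eta}{1-\eta}.$$

The proof is in Appendix C.1. The bound does not depend on the size of $\mathcal Q^*$.

### 4.2. The selection algorithm and its optimality

Let $\Xi=\mathbb R^u$, and fix $s\in(0,1]$ and $L>0$. Let $\mathcal H$ be the class of densities with $|p(y)-p(y')|\le L\|y-y'\|^s$ for all $y,y'$. Fix $\alpha>0$ such that

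$$\int(\alpha-L\|y\|^s)_+\,dy<1.\tag{4.1}$$

If this integral exceeds one, no density in $\mathcal H$ reaches the level $\alpha$.

We seek an $(\alpha-\varepsilon)$-solution. Put $K(v)=(1-\|v\|^s)_+$, $\kappa_j=\int K^j$, and

$$h=\Big(\frac\varepsilon{2L}\Big)^{1/s},\qquad \ell=\frac us\ln\frac1\varepsilon,\qquad D_0=\frac{2\alpha\ell}{\kappa_2\,\varepsilon^2h^u}.$$

**Algorithm 4.1 (of selection for continuous $\xi$).** Given $\gamma\in[0,1]$ and $\omega>0$, set

$$c=(1+\sqrt\gamma+3\omega)^2,\quad\lambda=cD_0,\quad\nu^s=\frac{\omega\kappa_2}{\kappa_1\sqrt c},\quad\sigma^2=\lambda h^u\alpha\kappa_2,$$

$$\mu_\pm=\lambda h^u\Big[\kappa_1\Big(\alpha-\frac\varepsilon2\Big)\pm\frac\varepsilon2(\kappa_2-\nu^s\kappa_1)\Big],\qquad t=\mu_-+(1+\omega)\sigma\sqrt{2\ell}.$$

1. Draw $N\sim\mathrm{Poisson}(\lambda)$ and keep the first $\min\{N,D\}$ data points $\xi_i$.
2. Tile $\mathbb R^u$ with a grid of cubes $Q$ of diameter $\nu h$ and centers $y_Q$.
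3. Select $Q$ if $T_Q=\sum_iK((\xi_i-y_Q)/h)\ge t$.
4. Return $x(\mathcal S)$, where $\mathcal S$ is the family of selected cubes.

Let $D^*(\varepsilon)$ be the least $D$ such that, for every problem of dimension at most $B$, some method returns an $(\alpha-\varepsilon)$-solution with probability at least $1-\delta$ under every $p\in\mathcal H$. The value $B=\infty$ allows all problems.

**Theorem 4.2 (on the exact sample complexity for continuous $\xi$).** *Fix $\delta\in(0,1/2)$. Let $\varepsilon\to0$, and let $B\in\{1,2,\dots,\infty\}$ vary so that $\min\{1,(\ln B)/\ell\}\to\gamma$. Then*

$$D^*(\varepsilon)\sim(1+\sqrt\gamma)^2D_0=(1+\sqrt\gamma)^2\,\frac{2\alpha u(2L)^{u/s}}{s\kappa_2}\,\frac{\ln(1/\varepsilon)}{\varepsilon^{2+u/s}}.$$

*For each $\omega>0$ and $D\ge(1+\omega)\lambda$, the success probability of Algorithm 4.1 tends to one, uniformly over these problems and densities. The lower bound holds for problems that are linear in $x$.*

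The upper and lower bounds are proved in Appendices C.2 and C.3.

### 4.3. Discussion on the benefits

A convex problem with fixed $n$ has $\gamma=0$, so $(1+o(1))D_0$ data points suffice. An estimator that returns a set between $\Xi_\alpha$ and $\Xi_{>\alpha-\varepsilon}$ solves the case $B=\infty$, so it needs $(4-o(1))D_0$ data points. This applies in particular to sets obtained from optimal sup-norm confidence bands. Algorithm 4.1 saves data because it may miss many probable cubes, provided that its solution violates none of them.

Step 4 imposes the constraint on whole cubes. If the components of $g$ are convex in $y$, it suffices to embed the vertices. The lower bound is a worst case over problems, and a particular $g$ may need less data.

## 5. Application to a Given Data Set

Chernoff's inequality makes Theorem 3.1 easy to evaluate. If $\beta=r\alpha$ and $t=\tau\alpha D$ with $r<\tau<1$, then

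$$a_t\le e^{-\alpha DI(\tau,1)},\qquad b_t\le e^{-\alpha DI(\tau,r)}.$$

Consider discrete or quantized data with $D=10^4$ and $\alpha=0.01$, the values used in the largest test case of [1]. We may take $B=100$ for every problem. With $t=59$ and $\beta=0.003$,

$$Ba_t\le100e^{-9.86}<0.0053,\qquad b_t/\beta\le e^{-10.9}/0.003<0.0062.$$

Thus (1.4) embeds at most $\lfloor D/t\rfloor=169$ points and returns a $0.003$-solution with probability above $0.988$. This holds for every distribution and every problem, by Theorem 3.1(3) with $k=169$. Such a solution is exactly $x_{\rm P}$ whenever $x_{\rm P}$ has margin $0.003$.

## 6. Conclusion

Data-embedded solutions of PECO admit finite-sample guarantees without any assumption that the probable data points are known. A tuned count threshold is minimax optimal in the sense of Theorem 3.2, and a kernel threshold attains the exact sample complexity for Hölder densities. In both cases the leading constant depends on how many constraints determine the solution. The guarantees concern globally optimal solutions of the embedded programs. Local solvers and smoothness $s>1$ are not covered.

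## Appendix A. Proofs in Section 2

### A.1. Proof of Proposition 2.1

For part 1, take a finite family $S_1,\dots,S_J$ with solution $x^*$. Let $X_j$ be the convex set of points of $X$ that satisfy $S_j$. If $x^*=\infty$, Helly's theorem gives at most $n+1$ sets $X_j$ with empty intersection.

Otherwise, let $X_0=\{x\in X:x\prec x^*\}$. This set is convex. Indeed, a proper convex combination of two of its points costs less than $f(x^*)$ unless both points cost $f(x^*)$. In that case it costs at most $f(x^*)$ and precedes $x^*$ lexicographically.

The sets $X_0,\dots,X_J$ have empty intersection, so at most $n+1$ of them do. The set $X_0$ is among these, since $x^*$ lies in all the others. The remaining sets, at most $n$ in number, have solution $x^*$.

For part 2, the bound on $|\Xi_\alpha|$ holds because probabilities sum to at most one. Only finitely many points have probability in $(\alpha/2,\alpha)$, so $\Xi_{>\beta}=\Xi_\alpha$ for some $\beta<\alpha$.

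For part 3, the margin gives $x(\Xi_{>\beta})\preceq x_{\rm P}$, and (1.3) gives the reverse inequality. Every $\beta$-solution lies between these two elements. ∎

## Appendix B. Proofs in Section 3

### B.1. Proof of Theorem 3.1

**Covering probable scenarios.** Let $\mathcal G$ be the $\sigma$-field generated by the positions and values of the data points outside $\Xi_\alpha$. We claim that every $\mathcal G$-measurable set $T\subseteq\Xi_\alpha$ with $|T|\le k$ satisfies

$$\mathbb P[T\subseteq S_t]\ge\varrho_k(t).\tag{B.1}$$

Represent the data as $\phi(W_1),\dots,\phi(W_D)$, with independent uniform variables $W_i$ on $[0,1]$. For each $y\in\Xi_\alpha$, fix a set $A_y\subseteq\phi^{-1}(y)$ of measure $\alpha$. Enlarge $T$, by a fixed rule, to have exactly $k'=\min\{k,|\Xi_\alpha|\}$ elements.

Given $\mathcal G$, the variables $W_i$ at the remaining positions form a uniform sample of known size from $\phi^{-1}(\Xi_\alpha)$. The conditional probability that every $A_y$ with $y\in T$ receives at least $t$ of them is therefore the same for all sets $T$ of size $k'$. Its expectation can be computed with a deterministic $T$, and it equals $\varrho_{k'}(t)\ge\varrho_k(t)$. This proves (B.1).

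The same argument applies if the $W_i$ are labels drawn without replacement, each $A_y$ is a fraction $\alpha$ of the labels, and $\varrho_k$ is computed without replacement.

**Excluding improbable scenarios.** We claim that

$$\mathbb P[S_t\not\subseteq\Xi_{>\beta}]\le b_t/\beta.\tag{B.2}$$

We may assume that $c=b_t/\beta<1$, which forces $t\ge2$. Values of probability zero are then almost surely not selected.

Let $F(q)=\mathbb P[\mathrm{Bin}(D,q)\ge t]$. Its derivative is proportional to $q^{t-1}(1-q)^{D-t}$ and is unimodal. Suppose that $F(q_0)>cq_0$ for some $q_0\in(0,\beta)$. Then $F(q)-cq$ is zero at $0$ and $\beta$, and positive at $q_0$ and $1$. Its derivative is therefore positive, negative and positive at three increasing points, which contradicts unimodality.

Hence $F(q)\le cq$ on $[0,\beta]$. Summing over the atoms with $p(y)\le\beta$ proves (B.2).

**Part 1.** Let $T$ be a determining set of $\Xi_\alpha$ with $|T|\le B$. If $T\subseteq S_t\subseteq\Xi_{>\beta}$, then

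$$x_{\rm P}=x(T)\preceq\hat x_t\preceq x(\Xi_{>\beta})=x_{\rm P}.$$

Now apply (B.1) and (B.2).

**Part 2.** The set $J=S_t\setminus\Xi_\alpha$ is $\mathcal G$-measurable. By the dimension bound and (1.3), some $T\subseteq\Xi_\alpha$ with $|T|\le B$ has $x(J\cup T)=x(J\cup\Xi_\alpha)$. Take the first such $T$ in a fixed ordering. If $T\subseteq S_t$, then (1.3) gives $\hat x_t=x(J\cup\Xi_\alpha)$, which satisfies $\Xi_\alpha$. Apply (B.1).

**Part 3.** Let $T$ maximize $x(J\cup T)$ over the subsets of $\Xi_\alpha$ of size at most $k$. If $x(J\cup T)$ violates some $y\in\Xi_\alpha$, put $T^+=T\cup\{y\}$. Otherwise put $T^+=T$. With choices resolved by fixed orderings, $T^+$ is $\mathcal G$-measurable. Suppose that $T^+\subseteq S_t$.

If $x(J\cup T)$ satisfies $\Xi_\alpha$, it satisfies $S_t$ and thus equals $\hat x_t$. So $\hat x_t$ satisfies $\Xi_\alpha$.

Otherwise, every $T'\subseteq S_t$ with $|T'|\le k$ obeys

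$$x(T')\preceq x\big(J\cup(T'\cap\Xi_\alpha)\big)\preceq x(J\cup T)\prec x(J\cup T^+)\preceq\hat x_t,$$

so $S_t$ has no determining set of size at most $k$. The event in part 3 therefore implies $T^+\not\subseteq S_t$, and (B.1) applies.

**The final assertions.** In (2.1), $\hat x_t$ violates $\Xi_\alpha$ exactly when some $e_i$ is not selected. In that case $S_t$ has a determining set of size at most $n-1$. Taking $n=\min\{B,\lfloor1/\alpha\rfloor\}$ or $n=\min\{k+1,\lfloor1/\alpha\rfloor\}$ gives equality in parts 2 and 3. The statement on $\beta$-solutions follows from (B.2) and (1.3). ∎

### B.2. Proof of Theorem 3.2

The upper bound follows from (3.1). The lower bound uses two standard facts.

- Multinomial counts are negatively associated [17]. That is, two increasing functions, or two decreasing functions, of disjoint sets of counts have nonpositive covariance.
- A binomial distribution has a median between the floor and the ceiling of its mean [18].

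**The instances.** Put $\Delta=\alpha-\beta$, $n=\min\{B,\lfloor1/(4\alpha)\rfloor\}$ and $m=\lfloor1/(4n\beta)\rfloor$. Then

$$n\ge B/8,\qquad m\ge1,\qquad 1/8\le nm\beta\le1/4.$$

Minimize $\sum_ix_i$ over $[0,m]^n$ subject to $x\ge y$, with scenarios $0$ and $je_i$ for $1\le i\le n$ and $1\le j\le m$.

For $\theta\in\{0,\dots,m\}^n$, let $|\theta|$ be the number of nonzero coordinates. Give $je_i$ probability $\alpha$ if $j=\theta_i$, and probability $\beta$ otherwise. The scenario $0$ receives the remaining probability

$$q_\theta=1-nm\beta-|\theta|\Delta\ge1/2.$$

Then $x_{\rm P}=\theta$ has margin $\beta$, and at most $n$ probable scenarios determine it.

Draw the coordinates of $\theta$ independently, with

$$\mathbb P[\theta_i=0]=\frac12,\qquad\mathbb P[\theta_i=j]=\frac1{2m}\quad(1\le j\le m).\tag{B.3}$$

It suffices to bound the average error $E$ of a deterministic estimator $\hat\theta$.

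**A change of parameter.** Let $w(\theta,\mathcal D)$ be the joint probability mass function, and put $c_0=\frac12e^{-2D\Delta^2}$. Let $G$ be the event that $w(\theta',\mathcal D)\ge c_0w(\theta,\mathcal D)$ for some $\theta'\ne\theta$. Then

$$\mathbb P[G,\ \hat\theta=\theta]\le\frac1{c_0}\sum_{\mathcal D}\sum_{\theta'\ne\hat\theta(\mathcal D)}w(\theta',\mathcal D)=\frac E{c_0}.$$

Consequently,

$$E\ge\frac{c_0}{1+c_0}\mathbb P[G]\ge\frac13e^{-2D\Delta^2}\,\mathbb P[G].\tag{B.4}$$

**Two events contained in $G$.** Let $t\ge1$ be the least integer with $(\alpha/\beta)^t\ge me^{D\Delta}$. Write $N_{ij}$ and $N_0$ for the counts of $je_i$ and $0$, and put $v=\Delta/q_\theta\le1/2$.

Let $G_+$ be the event that $N_0\le\lceil Dq_\theta\rceil$ and that $N_{ij}\ge t$ for some $i,j$ with $\theta_i=0$. On this event, changing $\theta_i$ to $j$ multiplies $w$ by

$$\frac1m\Big(\frac\alpha\beta\Big)^{N_{ij}}(1-v)^{N_0}\ge e^{D\Delta}(1-v)^{Dq_\theta+1}\ge\frac12e^{-Dq_\theta v^2}\ge c_0,$$

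where we used $\ln(1-v)\ge-v-v^2$.

Let $G_-$ be the event that $N_0\ge\lfloor Dq_\theta\rfloor$ and that $N_{ij}<t$ for some $i$ with $j=\theta_i>0$. On this event, changing $\theta_i$ to $0$ multiplies $w$ by

$$m\Big(\frac\beta\alpha\Big)^{N_{ij}}(1+v)^{N_0}\ge e^{-D\Delta}(1+v)^{Dq_\theta-1}\ge\frac23e^{-Dq_\theta v^2/2}\ge c_0.$$

Thus $G_+\cup G_-\subseteq G$.

**Their probabilities.** Fix $\theta$. In each of $G_\pm$, the condition on the counts $N_{ij}$ is negatively correlated with the failure of the condition on $N_0$. That failure has probability at most $1/2$. Applying negative association also among the $N_{ij}$ gives

$$\mathbb P[G_+\mid\theta]\ge\tfrac12\big(1-e^{-(n-|\theta|)mb_t}\big),\qquad\mathbb P[G_-\mid\theta]\ge\tfrac12\big(1-e^{-|\theta|a_t}\big).$$

Write $U=U(D)$. We have $Ba_t+b_t/\beta\ge U$, including when $t>D$, since then $a_t=1$. There are two cases.

- If $Ba_t\ge U/2$, then $|\theta|a_t\ge U/32$ whenever $|\theta|\ge n/2$.
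- If $b_t/\beta\ge U/2$, then $(n-|\theta|)mb_t\ge U/32$ whenever $|\theta|\le n/2$.

Each condition on $|\theta|$ has probability at least $1/2$. Hence $\mathbb P[G]\ge\frac14(1-e^{-U/32})\ge U/132$, and (B.4) completes the proof. ∎

### B.3. Proof of Corollary 3.3

We use the Gärtner–Ellis theorem [19, Theorem 2.3.6] in the following form. Suppose that $v\to\infty$ and $v^{-1}\ln\mathbb Ee^{\vartheta Y}$ converges for all real $\vartheta$ to a finite differentiable function. Then $Y/v$ obeys the large deviation principle with speed $v$, and the rate is the Legendre transform of that function.

Put $\ell=\ln(1/(\alpha\delta))$ and $D=\lceil c\ell/\alpha\rceil$ for a fixed $c>0$. For $Y\sim\mathrm{Bin}(D,\mu\alpha)$ and $v=\alpha D$, the limit is $\mu(e^\vartheta-1)$, whose transform is $I(\cdot,\mu)$. For $t=\lceil\tau'\alpha D\rceil$ we obtain

$$\frac{Ba_t}\delta=e^{(\gamma-cI(\tau',1)+o(1))\ell}\quad(0<\tau'<1),\qquad\frac{b_t}{\beta\delta}=e^{(1-cI(\tau',r)+o(1))\ell}\quad(\tau'>r).$$

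If $c>C(r,\gamma)$, take $\tau'$ slightly below $\tau$. Both exponents are negative, so $U(D)=o(\delta)$.

If $c<C(r,\gamma)$, take $\tau'$ slightly above $\tau$, so that the second exponent is positive. For $\gamma>0$ we can keep $\tau'<1$, and the first exponent is positive as well. For $\gamma=0$ we have $\tau'>1$, so $a_t\to1$. Since $a_t$ increases and $b_t$ decreases with $t$, in both cases there is $c_1>0$ with

$$U(D)\ge\min\{1-o(1),\ \delta e^{c_1\ell}\}.$$

The factor $e^{-2D(\alpha-\beta)^2}=e^{-O(\alpha\ell)}$ is both $e^{-o(\ell)}$ and $(1-o(1))\delta^{o(1)}$. As $\delta\le1/500$, Theorem 3.2 gives $R(D)>\delta$ for small $\alpha$. Finally, $R$ is nonincreasing because a method may ignore data. ∎

## Appendix C. Proofs in Section 4

### C.1. Proof of Lemma 4.1

Let $\mathcal N(Q)$ consist of $Q$ and all $Q'$ with $V_{Q'}\cap V_Q\ne\emptyset$. This relation is symmetric, and $|\mathcal N(Q)|\le\Lambda$. For $Q\in\mathcal Q^*$, define

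$$E_Q=\{Q\in\mathcal S\},\qquad A_Q=\{x(\mathcal S\cup\{Q\})\succ x(\mathcal S\setminus\mathcal N(Q))\}.$$

Condition on $\Pi$ outside $V_Q$. This fixes $\mathcal S\setminus\mathcal N(Q)$ and does not change the probability of $E_Q$. By (1.3), $A_Q$ is then an increasing event of the process inside $V_Q$.

The Harris–FKG inequality states that increasing events of a Poisson process are nonnegatively correlated [20, Theorem 20.4]. After averaging, it gives $\mathbb P[A_Q\cap E_Q]\ge(1-\eta)\mathbb P[A_Q]$, and hence

$$\mathbb P[A_Q\setminus E_Q]\le\frac\eta{1-\eta}\,\mathbb P[A_Q\cap E_Q].\tag{C.1}$$

If $x(\mathcal S)$ violates $Q$, then $Q\notin\mathcal S$ and $x(\mathcal S\cup\{Q\})\succ x(\mathcal S)$. Thus $A_Q\setminus E_Q$ occurs.

Now let $\mathcal T\subseteq\mathcal S$ have at most $B$ members and the same solution as $\mathcal S$. On $A_Q\cap E_Q$ we have $x(\mathcal T)\succ x(\mathcal S\setminus\mathcal N(Q))$, so $\mathcal T$ meets $\mathcal N(Q)$. By symmetry, this happens for at most $B\Lambda$ sets $Q$. Summing (C.1) over $\mathcal Q^*$ proves the lemma. ∎

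### C.2. Proof of the upper bound in Theorem 4.2

Since $D\ge(1+\omega)\lambda$, we have $\mathbb P[N>D]\to0$. We may therefore treat the retained data as a Poisson process with intensity $\lambda p$. Let $V_Q$ be the ball of radius $h$ about $y_Q$. The selection rule meets the hypotheses of Lemma 4.1, with $\Lambda$ depending only on $u$ and $\nu$. All estimates below are uniform in $p$ and in the problem.

Call $Q$ *high* if it meets $\Xi_\alpha$, and *low* if it contains a point where $p\le\alpha-\varepsilon$. Put

$$p_\pm(v)=\alpha-\frac\varepsilon2\pm\frac\varepsilon2\big(K(v)-\nu^s\big).$$

Since $Lh^s=\varepsilon/2$, the Hölder condition gives two bounds for $\|v\|\le1$. High cubes have $p(y_Q+hv)\ge p_+(v)$, and low cubes have $p(y_Q+hv)\le p_-(v)$.

The exponential formula for Poisson processes gives

$$\psi_Q(\vartheta):=\ln\mathbb Ee^{\vartheta T_Q}=\lambda h^u\int\big(e^{\vartheta K(v)}-1\big)p(y_Q+hv)\,dv.$$

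Let $\psi_\pm$ be the same expression with $p_\pm(v)$ in place of $p(y_Q+hv)$. For $\vartheta=O(\sqrt\ell/\sigma)=O(\varepsilon)$, Taylor expansion gives

$$\psi_\pm(\vartheta)=\vartheta\mu_\pm+\tfrac12\vartheta^2\sigma^2(1+o(1)).$$

The choice of $\nu$ gives $\mu_+-\mu_-=(\sqrt c-\omega)\sigma\sqrt{2\ell}$. Hence $\mu_+-t=(\sqrt\gamma+\omega)\sigma\sqrt{2\ell}$.

**Feasibility.** Take $\vartheta=-(\sqrt\gamma+\omega)\sqrt{2\ell}/\sigma$. For each high cube,

$$\mathbb P[T_Q<t]\le\eta:=e^{\psi_+(\vartheta)-\vartheta t}=e^{-((\sqrt\gamma+\omega)^2+o(1))\ell}.$$

If $\gamma<1$, then $B=e^{(\gamma+o(1))\ell}$ and $B\eta\to0$. By Lemma 4.1, the output satisfies all high cubes with probability tending to one.

If $\gamma=1$, note that $p\ge\alpha/2$ on every high cube for small $\varepsilon$. There are thus $O(h^{-u})=O(e^\ell)$ high cubes, and all are selected with probability tending to one.

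**Cost.** Take $\vartheta=(1+\omega)\sqrt{2\ell}/\sigma$ and omit it from the notation. Then $\psi_--\vartheta t=-((1+\omega)^2+o(1))\ell<0$, and $0\le\psi_Q\le\psi_-$ for each low cube. Markov's inequality for $e^{\vartheta T_Q}-1$ and convexity of the exponential give

$$\mathbb P[T_Q\ge t]\le\frac{e^{\psi_Q}-1}{e^{\vartheta t}-1}\le\frac{\psi_Q}{\psi_-}\cdot\frac{e^{\psi_-}-1}{e^{\vartheta t}-1}\le\frac{\psi_Q}{\psi_-}\,e^{\psi_--\vartheta t}.$$

Each point lies in at most $\Lambda$ balls $V_Q$, so $\sum_Q\psi_Q\le\Lambda\lambda(e^\vartheta-1)$. Also $\psi_-\ge\vartheta\mu_-$, and $\mu_-$ has order $\lambda h^u$. The probability that some low cube is selected is therefore at most

$$O(h^{-u})\,e^{-((1+\omega)^2+o(1))\ell}\longrightarrow0.$$

If no low cube is selected, then $x(\mathcal S)\preceq x(\Xi_{>\alpha-\varepsilon})$ by (1.3). The algorithm thus succeeds with probability tending to one. Since $\omega$ is arbitrary, $\limsup D^*/D_0\le(1+\sqrt\gamma)^2$. ∎

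### C.3. Proof of the lower bound in Theorem 4.2

Fix $0<c<(1+\sqrt\gamma)^2$, with $c>1$ if $\gamma>0$. It suffices to show that $D=\lfloor cD_0\rfloor$ data points are insufficient for small $\varepsilon$. Choose $\omega>0$ with

$$c'=c(1+\omega)^{3+u/s}<(1+\sqrt\gamma)^2.$$

**The densities.** Put $M=\lfloor e^\ell/\ell\rfloor$, $n=\min\{B,M\}$ and $m=\lfloor M/n\rfloor$. Then $(\ln n)/\ell\to\gamma$, $(\ln m)/\ell\to1-\gamma$ and $Mh^u\to0$. Define

$$A=(1+\omega)\varepsilon/2,\qquad h'=(1+\omega)^{1/s}h,\qquad\varphi(y)=(A-L\|y\|^s)_+=AK(y/h').$$

By (4.1), there is a constant $r_0>0$ with $\int(\alpha-L(\|y\|-r_0)_+^s)_+\,dy<1$. For small $\varepsilon$, choose $nm$ points $y_{ij}$ at mutual distances at least $(2+2^{1/s})h'$, so that the balls of radius $h'$ about them lie in $\{\|y\|\le r_0/2\}$. Call these the *small balls*. For $\theta\in\{0,\dots,m\}^n$, set

$$q_\theta(y)=\Big(\alpha-\frac\varepsilon2-L(\|y\|-r)_+^s\Big)_+-\sum_{i,j}\varphi(y-y_{ij})+2\sum_{i:\theta_i>0}\varphi(y-y_{i\theta_i}).$$

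By continuity, we can choose $r\ge r_0$ so that $\int q_0=1$. For small $\varepsilon$ we then have $q_\theta\ge0$ and

$$1\le\int q_\theta\le1+O(n\varepsilon h^u)=1+o(\varepsilon).$$

Let $p_\theta=q_\theta/\int q_\theta$.

To see that $p_\theta\in\mathcal H$, it suffices to check the Hölder condition for $q_\theta$. Its first term and $\varphi$ each satisfy this condition, which leaves two kinds of pairs.

- Two points in different small balls are at least $2^{1/s}h'$ apart. Their values differ by at most $2A=L(2^{1/s}h')^s$.
- A point in a small ball and a point of norm $r+d$, with $d>0$, are at least $d+r_0/2$ apart. Their values differ by at most $A+\min\{\alpha,Ld^s\}$. This is at most $L(d+r_0/2)^s$ for small $\varepsilon$, because $\inf_{d\ge0}[L(d+r_0/2)^s-\min\{\alpha,Ld^s\}]>0$.

**The problem.** If $j=\theta_i$, then $q_\theta(y_{ij})=\alpha+\omega\varepsilon/2$, so $p_\theta(y_{ij})\ge\alpha$ for small $\varepsilon$. If $j\ne\theta_i$, then $p_\theta\le\alpha-\varepsilon$ within distance $\omega^{1/s}h$ of $y_{ij}$.

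Take a smooth function $\chi$ supported in the unit ball, with $0\le\chi\le\chi(0)=1$. Minimize $\sum_ix_i$ over $[0,m]^n$ subject to

$$x_i\ge\sum_{j=1}^mj\,\chi\Big(\frac{y-y_{ij}}{\omega^{1/s}h}\Big),\qquad i=1,\dots,n.$$

By Proposition 2.1, the dimension is at most $n\le B$. Under $p_\theta$, both $x(\Xi_\alpha)$ and $x(\Xi_{>\alpha-\varepsilon})$ equal $\theta$. A successful method must therefore output $\theta$.

**The probability of identifying $\theta$.** Put $\lambda=(1+\omega)cD_0$. A Poisson process with intensity $\lambda q_\theta$ has at least $D$ points with probability $1-o(1)$, uniformly in $\theta$. Given their number, its points in random order are i.i.d. with density $p_\theta$. A method with failure probability at most $\delta$ would thus identify $\theta$ from this process with probability at least $1-\delta-o(1)$.

Give $\theta$ the prior (B.3). The $n$ pairs formed by $\theta_i$ and the process in the small balls of row $i$ are independent. The process elsewhere is independent of all of them.

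Let $\mathbb P_\pm$ be the laws of the process in one small ball with intensities $\lambda q_\pm$, where $q_\pm=\alpha-\varepsilon/2\pm\varphi$. Put $Z=d\mathbb P_+/d\mathbb P_-$, and let $Z_1,\dots,Z_m$ be independent copies of $Z$ under $\mathbb P_-$. The best probability of identifying one coordinate $\theta_i$ is

$$\tfrac12\,\mathbb E_-\max\Big\{1,\frac{Z_1}m,\dots,\frac{Z_m}m\Big\}\le\tfrac12\big(1+\mathbb E_-(Z-m)_+\big)\le1-\tfrac12\,\mathbb P_+[Z\le m].$$

The posterior is a product over the rows. Every estimator therefore identifies $\theta$ with probability at most

$$\big(1-\tfrac12\,\mathbb P_+[Z\le m]\big)^n.\tag{C.2}$$

For each fixed real $\vartheta$, the exponential formula and Taylor expansion give

$$\begin{aligned}\ln\mathbb E_+Z^\vartheta&=\lambda\int\big(q_+^{1+\vartheta}q_-^{-\vartheta}-(1+\vartheta)q_++\vartheta q_-\big)\\&=\big(\vartheta(1+\vartheta)+o(1)\big)\frac\lambda{2\alpha}\int(2\varphi)^2=\big(c'\vartheta(1+\vartheta)+o(1)\big)\ell.\end{aligned}$$

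By the Gärtner–Ellis theorem, $(\ln Z)/\ell$ obeys the large deviation principle under $\mathbb P_+$, with speed $\ell$ and rate $w\mapsto(w-c')^2/(4c')$.

If $\gamma=0$, then $c'<1=\lim(\ln m)/\ell$. Hence $\mathbb P_+[Z\le m]\to1$, and (C.2) is at most $1/2+o(1)$.

If $\gamma>0$, then $0<\sqrt{c'}-\sqrt\gamma<1$, which gives $0<c'-1+\gamma<2\sqrt{\gamma c'}$. Therefore

$$n\,\mathbb P_+[Z\le m]\ge\exp\Big[\Big(\gamma-\frac{(c'-1+\gamma)^2}{4c'}-o(1)\Big)\ell\Big]\longrightarrow\infty,$$

and (C.2) tends to zero.

Both cases contradict $\delta<1/2$. Hence $\liminf D^*/D_0\ge(1+\sqrt\gamma)^2$. ∎
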